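# Optimal Learning from Corrupted Data via Self-Tuned Classification Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discriminator of a generative adversarial network can be trained with any member of the $\alpha$-loss family. We show how to choose $\alpha$ when an adversary has replaced $k$ training samples. Two candidate generators are compared using the least confident $\alpha$-loss discriminator whose verdict is too strong for $k$ outliers to explain. We prove that the resulting tournament is optimal, up to constants, for each individual generator class. For any integer $R\ge2$, if some procedure identifies the real generator from $m$ samples with $O(R^2k)$ outliers, then the tournament does so from $mR/(R-1)$ samples with $k$ outliers, with an error probability at most $8R$ times larger. For continuous classes, it gives confidence sets of optimal volume up to a dimension-free factor. These guarantees involve no entropy or cardinality term and no regularity assumption. Finally, we show that tuning is necessary. There is a class that the tournament learns from $O(k)$ samples and on which comparisons with any fixed loss fail at every sample size. This includes the tests behind maximum likelihood, $\rho$-estimation and the Scheffé estimate.

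## I. Introduction

A generative adversarial network (GAN) [2] fits a generator distribution $P_\theta$, $\theta\in\Theta$, to samples from a real distribution $P_r$ with the help of a classifier $D:\mathcal X\to[0,1]$. Welfert, Kurri, Otstot and Sankar [1] study the value functions

$$V_\alpha(\theta,D)=\mathbb E_{P_r}[-\ell_\alpha(1,D(X))]+\mathbb E_{P_\theta}[-\ell_\alpha(0,D(X))],\tag{1}$$

where $\ell_\alpha(1,\hat y)=\ell_\alpha(0,1-\hat y)=\frac{\alpha}{\alpha-1}(1-\hat y^{(\alpha-1)/\alpha})$ is $\alpha$-loss [3], $\alpha\in(0,\infty]$. In their dual-objective GAN, the discriminator uses $V_{\alpha_D}$ and the generator uses $V_{\alpha_G}$. They find that taking $\alpha_D<1$, which makes the discriminator less confident, stabilizes training.

Their conclusion asks what happens when the training data are noisy, and notes how little basis the literature offers for preferring one loss to another. Their estimation bounds cannot rank the losses, because the error is measured in a divergence that itself changes with $\alpha$.

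We use a benchmark that does not depend on the loss: the best performance of *any* procedure on the given generator class. For clean data, ranking generators by posterior density attains this benchmark in every class. It gives both the smallest error probability and the smallest confidence sets. One outlier, however, can reverse the ranking.

For two generators, Huber [4] repaired this by clipping the likelihood ratio. For many generators, the general robust methods come with bounds in terms of the entropy or dimension of the class. For a particular class, such bounds can be arbitrarily far from the benchmark. We show that the $\alpha$-loss family contains a robust substitute for the posterior ranking, provided that $\alpha$ is chosen from the data, separately for each comparison.

### A. Our Contributions

**Self-tuned losses:**

- We define a duel between two generators. The discriminator is trained with $\alpha$-loss, the generators are scored with $\infty$-loss, and the data select $\alpha$ (Definition 1).
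- We prove that the duel satisfies a version of the Neyman–Pearson inequality that holds in the presence of outliers (Theorem 1).
- We deduce that a tournament of duels competes with every robust procedure, for every generator class and every prior (Theorem 2).
- Up to constants, this gives the optimal sample complexity of robust testing among any number of hypotheses (Corollary 1) and confidence sets of optimal volume (Corollary 2). It also gives optimal high-confidence estimation error in any metric (Corollary 3).

**Fixed losses:**

- We construct a class on which the self-tuned tournament needs $O(k)$ samples, while duels with a fixed loss fail at every sample size (Theorem 3). This holds even if the loss is chosen with knowledge of the class, the sample size and $k$.

Our results are statistical. As in the equilibrium analysis of [1], the discriminators have unrestricted capacity. We make no claim about gradient-based training.

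### B. Related Work

Robust testing of one hypothesis against another goes back to Huber [4]; see [5], [6] for recent work. Canonne *et al.* [7] prove that clipped likelihood ratios are also optimal, up to constants, for private testing of two distributions. The survey [8] notes that the robust theory is less complete for multiple hypotheses.

Estimation by pairwise robust tests is due to Le Cam [9] and Birgé [10]. The Scheffé estimate [11] and the contamination theory of Chen, Gao and Ren [12] use the discriminator with $\alpha=\infty$. The $\rho$-estimators of Baraud, Birgé and Sart [13], in the form given in [14], use the one with $\alpha=1/2$. Baraud [15] develops Bayesian versions of both. The guarantees in these works depend on metric entropy, VC dimension or prior mass ratios.

The closest result to ours is that of Asi *et al.* [16]. They combine Birgé's construction with likelihood ratios clipped at a single level, obtain local minimax rates for private estimation up to logarithmic factors, and transfer these to robust estimation. We compare directly with the best procedure for the whole class and, for identification, lose only constants. Theorem 3 shows that a tournament with a single clipping level cannot do this.

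Robustness of GANs has been established for Gaussian and related models [17], [18]. Luo and Gao [19] show that robust confidence intervals pay for not knowing the contamination level, which we take as given.

We borrow several techniques. The scan over $\alpha$ is in the spirit of Lepski's method [20]. Lemma 1 is an infimum-convolution inequality, tensorized as in Maurey [21] and Talagrand [22]. Expected volume is computed as in Pratt [23].

Section II introduces the setting. Section III presents the tournament and its guarantees, and Section IV treats fixed losses. Section V gives two examples. Complete proofs are in Appendices A–D.

## II. Preliminaries: Discriminators and Corrupted Data

### A. Background on $\alpha$-Loss Discriminators

Let $\mathcal X$ and $\Theta$ be standard Borel spaces, and let $\theta\mapsto P_\theta$ be measurable. For $\theta,\omega\in\Theta$, let $p$ and $q$ be the densities of $P_\theta$ and $P_\omega$ with respect to $P_\theta+P_\omega$, and let $z=\log(p/q)\in[-\infty,\infty]$. We fix jointly measurable versions that satisfy $p+q=1$ and are exchanged when $\theta$ and $\omega$ are exchanged. The generators may be mutually singular.

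By [1, Theorem 2], the classifier that best separates $P_\theta$ (label 1) from $P_\omega$ (label 0) under $\alpha$-loss is

$$D_\alpha=\frac{p^\alpha}{p^\alpha+q^\alpha}.\tag{2}$$

This classification problem involves only synthetic samples. We work with the rescaled output

$$t_\alpha=\frac2\alpha(2D_\alpha-1)=\frac2\alpha\tanh\frac{\alpha z}{2},\tag{3}$$

which is the log-likelihood ratio softly clipped at $\pm2/\alpha$.

### B. Background on Learning from Corrupted Data

Let $X$ be an i.i.d. sample from $P_\theta$. A *$k$-corruption* of $X$ is a sample that differs from $X$ in at most $k$ entries. The adversary may choose it after seeing $\theta$ and $X$. By coupling, this model also covers a real distribution within total variation distance $\eta$ of $P_\theta$, with about $\eta n$ outliers among $n$ samples.

We fix a $\sigma$-finite measure $\nu$ on $\Theta$, called *volume*. A *prior* is a probability density $\pi:\Theta\to(0,\infty)$ with respect to $\nu$. Each $\theta$ has a set of *rivals* $\Omega_\theta\subseteq\Theta\setminus\{\theta\}$ from which it should be distinguished. The relation $\omega\in\Omega_\theta$ is symmetric and measurable. Unless stated otherwise, $\Omega_\theta=\Theta\setminus\{\theta\}$.

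A *reference procedure* is any measurable rule that maps $y\in\mathcal X^m$ to a set $C(y)\subseteq\Theta$. An estimator is the special case in which $C(y)$ is a single point. Its miss probability under $K$ outliers and its expected volume of rivals on clean data are

$$\beta(\theta)=P_\theta^m\{\theta\notin C(y)\text{ for some $K$-corruption }y\text{ of }X\},$$

$$v(\theta)=\mathbb E_{P_\theta^m}\,\nu\big(C(X)\cap\Omega_\theta\big).$$

A randomized procedure can be made deterministic by keeping the points that it includes with probability at least $1/2$. This at most doubles both quantities. Sets defined by quantifying over corruptions are analytic or co-analytic, hence universally measurable, and we use completed measures throughout.

## III. Self-Tuned Classification Losses

### A. The Self-Tuned Tournament

Fix integers $k\ge1$, $R\ge2$ and $b\ge1$, and set

$$n=Rb,\qquad m=(R-1)b,\qquad K=1152R^2k,\qquad \delta=\frac1{4R}.\tag{4}$$

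The tournament receives $n$ samples with $k$ outliers. It will be compared with procedures that receive $m$ samples with $K$ outliers. We have not optimized the constants.

The *score* of $\theta$ against $\omega$ on $y\in\mathcal X^n$ is

$$S_\alpha(y)=(1-\delta)\sum_{i=1}^n\big(t_\alpha(y_i)+c_\alpha\big)+\log\frac{\pi(\theta)}{\pi(\omega)},\tag{5}$$

where

$$c_\alpha=\begin{cases}0,&\alpha\le\delta,\\[2pt] \frac12\big(\mathbb E_{P_\theta}e^{-t_\alpha}-\mathbb E_{P_\omega}e^{t_\alpha}\big),&\alpha>\delta.\end{cases}\tag{6}$$

Up to a positive factor and a term that does not depend on $y$, the score is the empirical version of $V_\infty(\omega,D_\alpha)$. It is therefore a dual objective with $(\alpha_D,\alpha_G)=(\alpha,\infty)$. Unlike in [1], the discriminator is fitted to two generators and is only evaluated on the real data.

Exchanging $\theta$ and $\omega$ changes the sign of the score. If $y$ is a $k$-corruption of $x$, then

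$$|\alpha S_\alpha(y)-\alpha S_\alpha(x)|\le4k.\tag{7}$$

We call $\alpha$ *decisive* if $|\alpha S_\alpha(y)|\ge5k$. The duel follows the verdict of the smallest decisive $\alpha$ on a grid.

**Definition 1.** Let $\alpha_j=36Rk\,2^{-j}$ for $j=0,1,2,\dots$. We say that $\theta$ *beats* $\omega$ on $y$ if, for some $j$,

$$\alpha_jS_{\alpha_j}(y)\ge5k\quad\text{and}\quad \alpha_iS_{\alpha_i}(y)>-5k\ \text{ for all }i>j.$$

The objective of generator $\theta$ is the volume of the rivals that it fails to beat:

$$U_\theta(y)=\nu\{\omega\in\Omega_\theta:\ \theta\text{ does not beat }\omega\text{ on }y\}.$$

Two generators cannot beat each other. Their witnessing indices would be distinct, and the larger would contradict the second condition for the smaller.

### B. Optimality for Every Generator Class

For clean data, let $F$ be the set of samples on which the posterior does not favor $\theta$ over $\omega$. Then, for every measurable set $A$,

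$$\pi(\theta)P_\theta^n(A\cap F)\le\pi(\omega)P_\omega^n(A).\tag{8}$$

This is the inequality behind the Neyman–Pearson lemma. Because it holds for every $A$, it can be applied to the decision regions of an unknown competitor. The self-tuned duel has a similar property.

Split $x\in\mathcal X^n$ into $R$ blocks of length $b$, and let $x^{(r)}\in\mathcal X^m$ be $x$ with block $r$ removed. For a Borel set $A\subseteq\mathcal X^m$, define

$$G_A=\{x:\ \text{every $K$-corruption of each of }x^{(1)},\dots,x^{(R)}\text{ lies in }A\}.$$

Let $F_{\theta\omega}$ be the set of $x\in\mathcal X^n$ that have a $k$-corruption on which $\theta$ does not beat $\omega$.

**Theorem 1.** *For all $\theta,\omega\in\Theta$ and every Borel set $A\subseteq\mathcal X^m$,*

$$\pi(\theta)\,P_\theta^n(G_A\cap F_{\theta\omega})\le7R\,\pi(\omega)\,P_\omega^m(A).\tag{9}$$

*Proof sketch.* We show that $t_\alpha$ can replace the log-likelihood ratio in a change of measure, as long as no single sample changes the logarithm of the integrand by more than $\delta/(8\alpha)$. We apply this to a smoothed indicator of $A$. The smoothing is harmless once $\alpha\lesssim Rk/\log(e/P_\omega^m(A))$. Outside an event that satisfies (9), the largest such $\alpha$ is decisive for $\theta$, and no smaller one is decisive for $\omega$. The duel thus reaches the right verdict without knowing $A$. See Appendix A.

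Our main theorem follows by integrating (9). For $u>0$, let $\mathrm{err}_u(\theta)$ be the probability, under $P_\theta^n$, that $U_\theta(y)\ge u$ for some $k$-corruption $y$ of the sample.

**Theorem 2.** *Consider any generator class and any reference procedure.*

*(a) For every prior $\pi$ and every $u>0$,*

$$\mathbb E_\pi[\mathrm{err}_u(\theta)]\le R\,\mathbb E_\pi[\beta(\theta)]+\frac{7R}{u}\,\mathbb E_\pi[v(\theta)].$$

*(b) Suppose that $\beta(\theta)\le\beta$ and $v(\theta)\le v$ for all $\theta$, where $0<v<\infty$. Then there is a prior for which*

$$\mathrm{err}_u(\theta)\le R\beta+\frac{14Rv}{u}\qquad\text{for all }\theta\in\Theta,\ u>0.$$

*Proof sketch.* Take $A=\{y:\theta\in C(y)\}$. The event $G_A$ does not depend on the rival, so the probability of its complement is counted only once. The right side of (9) integrates to a multiple of the expected volume of the reference procedure. For (b), we construct the prior from the errors of that procedure. See Appendix B.

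**Remark 1.** The proof uses the $k$-corruption only through (7). Approximate discriminators are therefore allowed. Errors that preserve the antisymmetry of the score and move each $\alpha S_\alpha$ by at most $4k'$ count as $k'$ additional outliers.

### C. Identification, Confidence Sets and Estimation Error

Suppose first that $\Theta$ is countable and $\nu$ is counting measure. The tournament outputs the generator that beats all the others, and we count an error if there is none. Let $e^*_\pi(m,K)$ be the infimum, over all estimators, of the average error probability with $m$ samples and $K$ outliers. Let $n^*(k,\beta)$ be the least sample size at which some estimator has error probability at most $\beta$, for every $\theta$, under $k$ outliers.

**Corollary 1.** *Let $\Theta$ be countable.*

*(a) For every prior, the average error probability of the tournament under $k$ outliers is at most $8R\,e^*_\pi(m,K)$.*

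*(b) Let $0<\beta\le1/20$. With $R=2$ and a suitable prior, the tournament has error probability at most $\beta$ for every $\theta$, under $k$ outliers, using $C_0\,n^*(k,\beta)$ samples. Here $C_0$ is a universal constant.*

**Remark 2.** Part (a) preserves sharp sample size thresholds. Suppose that, along a sequence of problems, some estimator has vanishing error with $m\to\infty$ samples and $K'$ outliers. If $k=o(K')$, we can let $R$ grow slowly, and the tournament then has vanishing error with $(1+o(1))m$ samples.

**Remark 3.** For finite $\Theta$, the winner is found with $|\Theta|-1$ duels. Go through the generators once, and replace the current champion whenever a newcomer beats it.

The next result applies to continuous classes. Let $\nu_{\max}=\sup_\theta\nu(\{\theta\})$.

**Corollary 2.** *Suppose that some reference procedure satisfies $\mathbb E_\pi\beta(\theta)\le\beta$ and $\mathbb E_\pi v(\theta)\le v$, where $\beta,v\in(0,\infty)$. Then*

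$$\widehat C(y)=\{\theta:U_\theta(y)<7v/\beta\}$$

*has average miss probability at most $2R\beta$ under $k$ outliers. On every dataset, its volume is at most $14v/\beta+\nu_{\max}$.*

For Lebesgue measure on $\mathbb R^d$, this changes the radius of a ball of the same volume by a factor of only $(14/\beta)^{1/d}$.

Finally, let $d$ be any pseudometric on $\Theta$. It may be a distance between parameters, the total variation distance, or the neural net distance used for the lower bound in [1, Theorem 9].

**Corollary 3.** *Let $\Theta_0\subseteq\Theta$ be countable, and let $\varepsilon,L\ge0$. Suppose that:*

- *every closed $d$-ball of radius $\varepsilon$ contains at most $e^L$ points of $\Theta_0$;*
- *for every $\theta\in\Theta$, some $\theta_0\in\Theta_0$ has $d(\theta,\theta_0)\le\varepsilon$ and $\chi^2(P_\theta\|P_{\theta_0})\le L/n$.*

*Suppose also that some estimator, from $m$ samples with $K$ outliers, has error at most $\varepsilon$ with probability at least $1-\beta$ for every $\theta$, where $\beta>0$. Then a tournament on $\Theta_0$ with a suitable prior, from $n$ samples with $k$ outliers, has error at most $3\varepsilon$ with probability at least $1-e^L\sqrt{15R\beta}$ for every $\theta\in\Theta$.*

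Unlike the first two corollaries, this one involves a local dimension $L$. It enters only through the confidence level at which the procedures are compared. The corollaries are proved in Appendix C.

## IV. Fixed Classification Losses

A *fixed-loss duel* is specified by an odd nondecreasing function $f:\mathbb R\to\mathbb R$, with any convention at $\pm\infty$, and by thresholds $\tau(\theta,\omega)=-\tau(\omega,\theta)$. It declares that $\theta$ beats $\omega$ when

$$\sum_{i=1}^nf(z(y_i))>\tau(\theta,\omega).\tag{10}$$

Training the discriminator with $\alpha_D$-loss and comparing the generators by their empirical values $V_{\alpha_G}$ gives (10) with

$$f(z)=\ell_{\alpha_G}(0,D_{\alpha_D})-\ell_{\alpha_G}(1,D_{\alpha_D}).$$

The likelihood ratio test, its symmetrically clipped versions, the $\rho$-test and the Scheffé test also have this form. We allow $f$ and $\tau$ to depend on the class, on $n$ and on $k$.

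**Theorem 3.** *There are a countable generator class and a universal constant $C_1$ with the following properties.*

*(a) Let $k\ge1$ and $\beta\in(0,1)$, and let $n\ge C_1(k+\log(1/\beta))$ be even. With $R=2$ and a suitable prior, the self-tuned tournament has error probability at most $\beta$ under $k$ outliers, for every $\theta$.*

*(b) For every $n$ and every fixed-loss duel, there is a $\theta$ such that, with probability at least $0.4$ under $P_\theta^n$, it fails to beat some rival on some 1-corruption of the sample.*

*Proof sketch.* We use a rapidly increasing sequence of log-likelihood ratios $B_1,\dots,B_T$, with $T\approx\log_2n$. If $f(B_{s+1})\le2f(B_s)$ for some $s$, a rival that memorizes the noise in the sample does at least as well as the real generator. Otherwise $f(B_T)\ge nf(B_1)$, and one outlier outweighs all the clean data. See Appendix D.

**Remark 4.** For $n\ge3$, the first case of the proof also covers functions $f$ that depend on the pair, provided that they are constant on $[100n^2,\infty)$. Thus it does not suffice to give each pair its own clipping level up to $100n^2$, as one would in a tournament of Huber tests.

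## V. Illustration of Results

The following examples indicate, at the level of orders of magnitude, why the scan must include both large and small $\alpha$.

### A. Weak Evidence Calls for a Confident Discriminator

Let $\Theta=\{0,1\}$. A sample is a bit that equals $\theta$ with probability $(1+1/k)/2$. With negligible probability, it is instead a flag that reveals $\theta$. A majority vote on the bits tolerates $O(k)$ outliers with $O(k^2)$ samples, so by Corollary 1 the tournament also needs only $O(k^2)$ samples.

The bits contribute about $(n/k)\tanh(\alpha/k)$ to $\sum_i(2D_\alpha(y_i)-1)$, while $k$ forged flags contribute $-k$. With $\alpha=1/2$, the bits prevail only when $n$ is of order $k^3$. To succeed with $n$ of order $k^2$, we need $\alpha$ of order $k$.

### B. Many Rivals Call for a Cautious Discriminator

Let $\theta$ be a long image. Ninety-nine percent of the samples are very noisy single pixels, with log-likelihood ratio at most $B$. The rest are reliable copies of the whole image, with log-likelihood ratio $B'\gg B$. A majority vote on the copies needs $O(k)$ samples, however large the class is. Bounds based on metric entropy instead grow with the length of the image.

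Against a rival that agrees with every observed pixel, the same sum is about

$$0.01\,n\tanh(\alpha B'/2)-0.99\,n\tanh(\alpha B/2).$$

For $\alpha\ge1/B$ it favors the rival. For $\alpha\approx1/B'$ and $n\gg k$ it decisively favors the real image. The duel follows the smaller value of $\alpha$ and is correct.

## VI. Conclusion

We have shown that $\alpha$-loss discriminators suffice for optimal identification and optimal confidence sets from corrupted data, up to constants, in every generator class. No single loss has this property in a tournament. The appropriate $\alpha$ is roughly the number of outliers divided by the log-evidence needed to settle the comparison, and the data can select it. This gives a statistical reason for the low-confidence discriminators that [1] favors on grounds of stability.

It remains open how far the ratio $K/k$ can be reduced, and whether a gradient method can reach these guarantees for structured neural generators.

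## Appendix A: Proof of Theorem 1

Write $P=P_\theta$, $Q=P_\omega$, $\kappa=1-\delta$ and $\gamma=1-2\delta$, and note that $\delta\le1/8$. Integrals with no stated measure are taken with respect to $P+Q$. For a given $\alpha\in(0,\infty)$, put

$$t=t_\alpha,\qquad c=c_\alpha,\qquad\phi=\kappa(t+c),\qquad\lambda=\frac{\delta}{8\alpha}.$$

A function $g:\mathcal X^l\to(0,\infty)$ is *$\lambda$-stable* if changing one coordinate changes $\log g$ by at most $\lambda$.

### A. A Change of Measure for $\alpha$-Loss Discriminators

**Lemma 1.** *For every $l\ge1$ and every $\lambda$-stable $g$ on $\mathcal X^l$,*

$$\mathbb E_{P^l}\Big[g(X)^\gamma e^{-\sum_i\phi(X_i)}\Big]\le\big(\mathbb E_{Q^l}\,g\big)^\gamma.\tag{11}$$

*Proof.* We begin with $l=1$. By homogeneity we may take $g=e^h$ with $\int qe^h=1$. Stability then gives $|h|\le\lambda$. We must show that

$$\int p\,e^{\gamma h-\kappa t}\le e^{\kappa c}.\tag{12}$$

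Let $\psi=\tanh(\alpha z/2)$, so that $t=2\psi/\alpha$. The value $t$ lies between $0$ and $z$. When $z$ is finite,

$$z-t=\int_0^z\tanh^2(\alpha s/2)\,ds.\tag{13}$$

For any real $a$, the AM–GM inequality with weights $\gamma$ and $2\delta$ gives

$$e^{\gamma h-\kappa t}\le\gamma e^{h-a}+2\delta\exp\Big(-\frac a2+\frac{\kappa(a-t)}{2\delta}\Big).\tag{14}$$

With $a=t$, this reads

$$e^{\gamma h-\kappa t}\le\gamma e^{h-t}+\delta e^{-t}+\delta-\delta(1-e^{-t/2})^2.\tag{15}$$

**Case 1: $\alpha\le\delta$.** Here $c=0$. It suffices to prove, wherever $p>0$, that

$$p\,e^{\gamma h-\kappa t}\le\gamma qe^h+\delta q+\delta p,\tag{16}$$

since the right side integrates to $1$. We distinguish three ranges.

If $z\le0$, then $t\ge z$, so $pe^{-t}\le q$. Hence (15) gives (16).

Suppose next that $z>0$ and $\psi^2\le\delta/2$. Then $z$ is finite, and we claim that

$$\tanh^2(\alpha s/2)\le\delta\tanh(s/2)\qquad\text{for }0\le s\le z.$$

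If $\tanh(s/2)\ge1/2$, this follows from $\psi^2\le\delta/2$. Otherwise $s<2$, and $\tanh(\alpha s/2)$ is at most both $\delta$ and $\tanh(s/2)$. By the claim and (13), $z-t\le2\delta\log\cosh(z/2)$. Now (14) with $a=z$ yields

$$e^{\gamma h-\kappa t}\le\gamma e^{h-z}+2\delta e^{-z/2}\cosh(z/2)=\gamma e^{h-z}+\delta e^{-z}+\delta.$$

Multiplying by $p$ gives (16).

Suppose finally that $z>0$ and $\psi^2>\delta/2$. Then $t\ge\sqrt{2\delta}/\alpha$, so

$$\gamma h-\kappa t\le-\kappa\,\frac{\sqrt{2\delta}-\delta/8}{\alpha}\le-\frac{1-\delta}{\sqrt\delta}=-2\sinh\Big(\frac12\log\frac1\delta\Big)\le\log\delta.$$

The left side of (16) is then at most $\delta p$.

**Case 2: $\alpha>\delta$.** Here $\lambda<1/8$. Let $\rho=pe^{-t}-q$. Since $t$ lies between $0$ and $z$, we have $\rho t\ge0$. By (6), $c=\frac12\int\rho(1+e^t)$, and therefore

$$\int\rho=c-\frac12\int|\rho|\,|e^t-1|.$$

Multiply (15) by $p$, substitute $pe^{-t}=q+\rho$, and integrate. This gives

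$$\int pe^{\gamma h-\kappa t}\le1+\kappa c+\int\Big[\gamma\rho(e^h-1)-\frac\kappa2|\rho|\,|e^t-1|-\delta p(1-e^{-t/2})^2\Big].$$

Since $1+\kappa c\le e^{\kappa c}$, it remains to show that the bracket is nonpositive everywhere. Note that $|e^h-1|\le e^\lambda-1\le1.1\lambda$.

If $|t|\ge4\lambda$, then $|e^t-1|\ge1-e^{-4\lambda}\ge3\lambda$. As $\gamma\le\kappa$, the second term of the bracket dominates the first.

If $|t|<4\lambda$, then $|t|<1/2$ and $|\psi|\le\delta/4\le1/32$. By (13), $|z-t|\le\psi^2|z|$. It follows that $|z|\le|t|/(1-\psi^2)<\log2$ and that

$$|z-t|\le|\psi|\,|t|=\alpha t^2/2.$$

Consequently $|\rho|=p|e^{-t}-e^{-z}|\le\alpha pt^2$. The first term of the bracket is thus at most $1.1\lambda\alpha pt^2\le0.14\,\delta pt^2$. On the other hand,

$$|1-e^{-t/2}|\ge\frac{|t|}2\Big(1-\frac{|t|}4\Big)\ge\frac7{16}|t|,$$

so the third term has magnitude at least $0.19\,\delta pt^2$. This proves (12).

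For general $l$, let $g_i(x_1,\dots,x_i)$ be the integral of $g$ over its last $l-i$ coordinates under $Q$. Each $g_i$ is $\lambda$-stable. The case $l=1$, applied in coordinate $i$, gives

$$\int g_i(x_1,\dots,x_i)^\gamma e^{-\phi(x_i)}\,P(dx_i)\le g_{i-1}(x_1,\dots,x_{i-1})^\gamma.$$

Applying this for $i=l,l-1,\dots,1$ proves (11). $\square$

### B. A Tail Bound at Each Level

Take $\alpha=\alpha_j$. By (4) and Definition 1,

$$\lambda K=2^j,\qquad\frac{k}{\alpha_j}=\frac{2^j}{36R}.\tag{17}$$

Let $\operatorname{dist}(x,A^c)$ be the Hamming distance from $x\in\mathcal X^m$ to the complement of $A$, taken to be infinite if the complement is empty. Define

$$g_A(x)=\exp\big(-\lambda\,(K+1-\operatorname{dist}(x,A^c))_+\big).$$

This function is $\lambda$-stable and at most $1$. It equals $1$ if every $K$-corruption of $x$ lies in $A$, and it is at most $e^{-\lambda K}$ outside $A$. Hence

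$$\mathbb E_{Q^m}g_A\le\min\{1,\ Q^m(A)+e^{-2^j}\}.$$

On $\mathcal X^n$, set

$$g(x)=\prod_{r=1}^Rg_A(x^{(r)})^{1/(R-1)}.$$

Each coordinate occurs in $R-1$ factors, so $g$ is $\lambda$-stable. Also, $g=1$ on $G_A$.

We use the Loomis–Whitney inequality for product measures [24]. It states that if the $R$ blocks of $X$ are independent and $f_1,\dots,f_R\ge0$, then

$$\mathbb E\prod_{r}f_r(X^{(r)})^{1/(R-1)}\le\prod_r\big(\mathbb Ef_r(X^{(r)})\big)^{1/(R-1)}.$$

Thus $\mathbb E_{Q^n}g\le(\mathbb E_{Q^m}g_A)^{R/(R-1)}$. Since $\gamma R/(R-1)\ge1+\frac1{2R}$, Lemma 1 gives

$$\mathbb E_{P^n}\Big[\mathbf 1_{G_A}e^{-\sum_i\phi(X_i)}\Big]\le\big(Q^m(A)+e^{-2^j}\big)^{1+\frac1{2R}}.$$

By (5) and Markov's inequality, for every real $a$,

$$\pi(\theta)\,P^n\big(G_A\cap\{S_{\alpha_j}\le a\}\big)\le e^a\,\pi(\omega)\big(Q^m(A)+e^{-2^j}\big)^{1+\frac1{2R}}.\tag{18}$$

### C. Combining the Levels

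Fix $w\in(0,1]$ with $w\ge Q^m(A)$, and put $s=1+\log(1/w)$. Let $J\ge0$ be the least integer with $2^J\ge s$, so that $2^J<2s$. For $j\ge J$ we have $e^{-2^j}\le w/e$. Since $(1+1/e)^{5/4}<1.5$, the right side of (18) is then at most

$$1.5\,e^a\,\pi(\omega)\,w^{1+\frac1{2R}}.\tag{19}$$

Suppose that $x$ satisfies

$$\alpha_JS_{\alpha_J}(x)>9k\quad\text{and}\quad\alpha_jS_{\alpha_j}(x)>-k\ \text{ for all }j>J.\tag{20}$$

By (7), $\theta$ then beats $\omega$ on every $k$-corruption of $x$. Every point of $F_{\theta\omega}$ therefore violates one of the conditions in (20).

For the first condition, we use (19) with $a=9k/\alpha_J$. By (17), $a=2^J/(4R)\le s/(2R)$, so

$$e^aw^{1/(2R)}\le e^{1/(2R)}<1.3.$$

For the other conditions, we use $a=-2^j/(36R)$. Separating the indices with $2^j\le36R$ from the rest gives

$$\sum_{j\ge1}e^{-2^j/(36R)}\le\log_2(36R)+\sum_{i\ge0}e^{-2^i}\le\log_2(36R)+0.6.$$

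A union bound now yields

$$\pi(\theta)P^n(G_A\cap F_{\theta\omega})\le1.5\big(1.9+\log_2(36R)\big)\pi(\omega)\,w\le7R\,\pi(\omega)\,w,$$

where the last step uses $R\ge2$. Taking $w=Q^m(A)$, or letting $w\downarrow0$ if $Q^m(A)=0$, proves (9). $\square$

## Appendix B: Proof of Theorem 2

Let $A_\theta=\{y\in\mathcal X^m:\theta\in C(y)\}$. Under $P_\theta^n$, each $X^{(r)}$ has law $P_\theta^m$. Hence $P_\theta^n(G_{A_\theta}^c)\le R\beta(\theta)$.

For every $k$-corruption $y$ of $x$,

$$U_\theta(y)\le\int_{\Omega_\theta}\mathbf 1\{x\in F_{\theta\omega}\}\,\nu(d\omega).$$

For $f\ge0$, define

$$(Tf)(\theta)=\int_{\Omega_\theta}f(\omega)\,P_\omega^m(A_\theta)\,\nu(d\omega).$$

Markov's inequality on $G_{A_\theta}$, Tonelli's theorem and Theorem 1 give

$$\mathrm{err}_u(\theta)\le R\beta(\theta)+\frac{7R}{u}\,\frac{(T\pi)(\theta)}{\pi(\theta)}.\tag{21}$$

Since the rival relation is symmetric,

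$$\int Tf\,d\nu=\int f(\omega)\int_{\Omega_\omega}P_\omega^m\{\theta\in C(X)\}\,\nu(d\theta)\,\nu(d\omega)=\int f(\omega)v(\omega)\,\nu(d\omega).\tag{22}$$

Averaging (21) over the prior and applying (22) proves (a).

Under the assumption of (b), (22) gives $\|Tf\|_1\le v\|f\|_1$. We also have $(Tf)(\theta)\le\|f\|_1$ for every $\theta$. Take any prior $\pi_0$ and set

$$\tilde\pi=\sum_{l\ge0}(2v)^{-l}\,T^l\pi_0.$$

By these two bounds, $\tilde\pi$ is integrable and finite everywhere. It is positive, and

$$T\tilde\pi=2v(\tilde\pi-\pi_0)\le2v\tilde\pi.$$

Substituting $\pi=\tilde\pi/\|\tilde\pi\|_1$ into (21) proves (b). $\square$

## Appendix C: Proofs of Corollaries 1–3

*Proof of Corollary 1.* With counting measure, $U_\theta<1$ means that $\theta$ beats every rival. For an estimator, $v(\theta)$ is its error probability on clean data, so $v(\theta)\le\beta(\theta)$. Part (a) follows from Theorem 2(a) with $u=1$, on taking the infimum over estimators.

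For (b), $R=2$ gives $K=4608k$. Let $N=4\cdot4608$. Split $m=Nn^*(k,\beta)$ samples into $N$ equal groups, apply an optimal estimator to each group, and take a majority vote.

With $K$ outliers, fewer than $N/4$ groups contain more than $k$ of them. Call a clean group *vulnerable* if some $k$-corruption of it makes the estimator err. The groups are independent, and each is vulnerable with probability at most $\beta$. The vote is correct unless at least $N/4$ groups are vulnerable. This has probability at most

$$\binom N{N/4}\beta^{N/4}\le(4e\beta)^{N/4}\le\beta/30.$$

Theorem 2(b) with $u=1$ now bounds the error of the tournament by $(2+28)\beta/30=\beta$. We may take $C_0=2N$. $\square$

*Proof of Corollary 2.* The miss probability is bounded by Theorem 2(a) with $u=7v/\beta$. For the volume, let $B\subseteq\widehat C(y)$ have finite measure. Of any two distinct points of $B$, at least one fails to beat the other. Therefore

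$$\nu(B)^2\le2\int_BU_\theta(y)\,\nu(d\theta)+\int_B\nu(\{\theta\})\,\nu(d\theta)\le(2u+\nu_{\max})\,\nu(B).$$

Since $\nu$ is $\sigma$-finite, $\nu(\widehat C(y))\le2u+\nu_{\max}$. $\square$

*Proof of Corollary 3.* Use counting measure on $\Theta_0$, with rivals $\Omega_\theta=\{\omega\in\Theta_0:d(\theta,\omega)>2\varepsilon\}$. The tournament outputs the first point, in a fixed enumeration of $\Theta_0$, that beats all its rivals. If $\theta_0$ beats all its rivals, the output is within $2\varepsilon$ of $\theta_0$, because two rivals cannot beat each other.

Let $\tilde\theta$ be the given estimator, and take

$$C(y)=\{\theta\in\Theta_0:d(\theta,\tilde\theta(y))\le\varepsilon\}.$$

This set has at most $e^L$ points, and it contains no rival of $\theta$ when it contains $\theta$. Thus $\beta(\theta)\le\beta$ and $v(\theta)\le e^L\beta$.

Let $E$ be the event that $\theta_0$ fails to beat some rival on some $k$-corruption. Theorem 2(b) gives $P_{\theta_0}^n(E)\le15Re^L\beta$. For $\theta\in\Theta$, choose $\theta_0$ as in the hypothesis. By the Cauchy–Schwarz inequality,

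$$P_\theta^n(E)^2\le\big(1+\chi^2(P_\theta\|P_{\theta_0})\big)^nP_{\theta_0}^n(E)\le15Re^{2L}\beta.$$

Outside $E$, the output is within $3\varepsilon$ of $\theta$. $\square$

## Appendix D: Proof of Theorem 3

### A. Construction

For an element $a$ of a finite set, let $W_B(a)$ be the distribution on that set with weights proportional to $e^B$ at $a$ and to $1$ elsewhere. For each $n\ge1$, put $L=100n^2$, $T=\lceil\log_2n\rceil+1$ and $B_1=\log3$. For $1\le s<T$, define

$$N_s=\lceil100ne^{B_s}\rceil,\qquad B_{s+1}=\log(100N_s^L).$$

We use two kinds of finite families.

- The family $\mathcal G_{n,s}$ is indexed by $\theta\in\{1,\dots,N_s\}^L$. With probability $0.99$, a sample is a *pixel* $(a,\xi)$, where $a$ is uniform on $\{1,\dots,L\}$ and $\xi\sim W_{B_s}(\theta_a)$. With probability $0.01$, it is a *tag* drawn from $W_{B_{s+1}}(\theta)$.
- The family $\mathcal H_n$ is indexed by $\theta\in\{0,1\}$. With probability $1/(100n)$, a sample is a *flag* drawn from $W_{B_T}(\theta)$. Otherwise it is a *tag* drawn from $W_{B_1}(\theta)$.

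Pixels, tags and flags are distinct symbols, and different families use disjoint alphabets. The generator class is the union of all these families. Every tag names one generator in the class.

### B. Proof of Part (a)

Consider the estimator that outputs the generator named by a strict majority of the tags. Score a sample $+1$ if it is a correct tag, $-1$ if it is an incorrect tag, and $0$ otherwise.

A tag is correct with probability at least $100/101$ in $\mathcal G_{n,s}$ and with probability $3/4$ in $\mathcal H_n$. The expected score is therefore at least $0.009$ under every generator. The estimator is correct whenever the total score is positive, and $K$ outliers change the total by at most $2K$. If $0.009m>2K$, Hoeffding's inequality bounds its error probability by

$$\exp\Big(-\frac{(0.009m-2K)^2}{2m}\Big).$$

With $m=n/2$ and $K=4608k$, this is at most $\beta/30$ for a sufficiently large universal $C_1$. Theorem 2(b) with $R=2$ and $u=1$ proves (a).

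### C. Proof of Part (b)

Fix $n$, $f$ and $\tau$. Note that $f\ge0$ on $[0,\infty)$.

**Case 1: $f(B_{s+1})\le2f(B_s)$ for some $s<T$.** Draw $\theta$ uniformly from $\mathcal G_{n,s}$, and draw $n$ clean samples from $P_\theta$. Let $E$ be the event that:

- the observed pixels have distinct positions;
- every observed pixel $(a,\xi)$ has $\xi\ne\theta_a$;
- at most $n/3$ samples are tags.

These conditions fail with probabilities at most $1/200$, $1/100$ and $3/100$, by two union bounds and Markov's inequality. Hence $\Pr(E)\ge0.95$.

On $E$, let $\omega\ne\theta$ be obtained by overwriting $\theta$ with the observed pixel values. Every observed pixel has $z=-B_s$, and every tag has $z\le B_{s+1}$. Thus

$$\sum_if(z(X_i))\le\frac n3f(B_{s+1})-\frac{2n}3f(B_s)\le0.$$

Conditionally on $E$, the word $\theta$ is uniform and the set of observed positions is independent of it. At those positions, the symbols $\omega_a$ are independent and uniform among the symbols other than $\theta_a$. It follows that $(\theta,\omega)$ and $(\omega,\theta)$ have the same conditional law.

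Since $\tau$ is antisymmetric, $\tau(\theta,\omega)\ge0$ with conditional probability at least $1/2$. In that event, $\theta$ does not beat $\omega$. The average failure probability is therefore at least $0.475$, so some $\theta$ has at least this failure probability. No outlier is needed.

This argument allows $f$ to depend on the pair, as long as $f(B_{s+1})\le2f(B_s)$ for every pair. Remark 4 follows by taking $s=2$, since $B_2\ge100n^2$.

**Case 2: $f(B_{s+1})>2f(B_s)$ for all $s<T$.** Then $f(B_T)\ge2^{T-1}f(B_1)\ge nf(B_1)$. Label the two generators of $\mathcal H_n$ as $\theta$ and $\omega$ so that $\tau(\theta,\omega)\ge0$.

Under $P_\theta^n$, the sample contains no flag with probability at least $0.99$. In that event, replace one entry by the flag that names $\omega$. The corrupted sample satisfies

$$\sum_if(z(y_i))\le(n-1)f(B_1)-f(B_T)\le0,$$

so $\theta$ does not beat $\omega$. $\square$
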